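# The Price of Equality in Airdrop Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the airdrop games of Georganas, Kiayias and Penna, every recipient gets the same number of tokens. We ask how much a designer can save by treating identical players differently. Contributions are binary and equally costly, the system's value depends only on their number, only recipients play, and outcomes are selected by logit dynamics with vanishing noise. If the technology is S-shaped, which includes the threshold, convex and concave cases, nothing can be saved: an equal airdrop to the right number of recipients is exactly optimal. For general technologies with $N$ candidates, the best equal airdrop can cost $\Theta(\sqrt N)$ times more than the best airdrop, and this order is tight. If a vanishing fraction of the system's value may be given up, the worst-case factor is $(1+o(1))\sqrt{N/32}$. The saving comes from the irreversibility of the dynamics, which lets a few large holders be used many times. It disappears if outcomes are selected by best Nash equilibrium or by potential maximization.

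## 1 Introduction

An airdrop gives prospective contributors a stake in a new system before they have done anything for it. In the model of Georganas et al. (2025), the designer has two things to decide:

- **Who is eligible.** The recipients become the players of a game. Contributing is costly, and it raises the value of everybody's tokens according to a *technology function*.
- **How much to give away.** This budget is divided equally. The game then has an exact potential, and logit dynamics with vanishing noise select its maximizers.

Nothing forces the designer to divide the budget equally. If players differ in cost or productivity, there are evident reasons not to. We consider the case in which they do not differ at all:

> *Can an unequal airdrop to identical players launch a system more cheaply than every equal one? For which technologies, and by how much?*

**Example 1 (Milestones).** There are 20,000 candidates, and contributing costs 1. The system starts at value 0 and grows in stages of 200 contributors. In each stage, the first contributor adds nothing, the next 198 add 1,000 each, and the last completes a milestone worth 200,000.

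An equal airdrop brings fewer than 2,000 contributors in the long run, even if the entire token supply is given away and the number of recipients is chosen optimally. Suppose instead that 200 players receive 0.1% of the supply each, and the others share a further 20%. This costs 40% of the supply, and the only long-run outcome is that all 20,000 contribute.

The large holders are numerous enough to carry the system through only one stage. After a milestone, however, mistakes replace them by small holders, and they become available for the next stage. The proof of Theorem 2 verifies both claims of the example.

### 1.1 Our Contribution

All results concern binary contributions, uniform costs, anonymous technologies and vanishing noise.

**Bounds without a Gibbs distribution (Section 3).** With unequal shares, logit dynamics are in general irreversible, and the number of contributors is not a Markov chain. We give lower bounds on the stochastic potential that can be propagated from one participation level to the next, for every allocation.

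**Equal airdrops are optimal for S-shaped technologies (Section 4).** Suppose the marginal value of a contributor first rises and then falls. Then any participation level sustained by some airdrop is sustained by an equal airdrop with the same budget (Theorem 1). This covers the threshold, Metcalfe, linear, S-shaped and concave families of Georganas et al. (2025).

**The worst case (Section 5).** On a milestone technology with $N$ candidates, an airdrop with two share sizes is cheaper than every equal airdrop by a factor $(1-o(1))\sqrt{N/32}$ (Theorem 2). No technology and no allocation give a factor above $(1+o(1))\sqrt{N/16}$. If the equal airdrop may lose a vanishing fraction of the value, the upper bound improves to the matching $(1+o(1))\sqrt{N/32}$ (Theorem 3 and Corollary 2).

### 1.2 Related Work

**Airdrops and collective action.** Georganas et al. (2025) analyze equal airdrops through the exact potential, following Blume (1993). Myatt and Wallace (2009) study general production functions when all players value the public good equally, which also gives an exact potential.

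The closest work with unequal valuations is Myatt and Wallace (2008), who characterize long-run play in threshold games. They show that a superfluous volunteer can displace a team member and so destabilize the team. Our construction uses the same displacement to make the team grow.

**Equal pay in contracts.** An unequal airdrop is a linear contract in the combinatorial agency model of Babaioff et al. (2012). We borrow the term *price of equality* from Feldman et al. (2026); see also Ding et al. (2026). There it is a ratio of profits at the best Nash equilibrium. It is $\Theta(\log n/\log\log n)$ for XOS rewards, and $\Theta(\sqrt n)$ for subadditive rewards (Feldman et al., 2026; Ezra et al., 2026). In our symmetric setting, there is no gap at the best Nash equilibrium (Remark 1).

Winter (2004) shows that, under increasing returns, the cheapest way to make effort the *unique* equilibrium discriminates among identical agents. Theorem 1 shows that stochastic stability needs no discrimination for those technologies.

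**Irreversible dynamics.** Alós-Ferrer and Netzer (2010) show that, in weighted potential games, logit dynamics select Nash equilibria but not necessarily potential maximizers. We use the tree formula of Freidlin and Wentzell (1984). Discounting resistances by exit costs is an idea found in Ellison (2000) and Maes and Netočný (2013). The milestone effect is a relative of the "blowtorch" of Landauer (1975), in which uneven noise reverses the ranking of states by energy.

## 2 Modeling Unequal Airdrops

### 2.1 The Game and Its Dynamics

**Technology.** There are $N$ candidates and a nondecreasing function $V:\{0,\dots,N\}\to\mathbb R_{\ge0}$. Its marginals are $m_k=V(k)-V(k-1)$.

**Airdrops.** The designer chooses $n\le N$ recipients and gives them shares $\rho_1\ge\dots\ge\rho_n>0$ of the supply. As in the original model, only the recipients play. The *budget* is $B=\sum_i\rho_i$, and the airdrop is *equal* if all shares coincide.

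Multiplying $V$ by a constant and dividing the shares by that constant leaves the game unchanged. We therefore allow any $B>0$, with the understanding that $B>1$ is unaffordable.

**Utilities.** A state is the set $S\subseteq[n]=\{1,\dots,n\}$ of contributors, and its *level* is $|S|$. Player $i$ has utility
$$u_i(S)=\rho_iV(|S|)-\alpha\cdot\mathbf 1[i\in S].$$
We measure value in units of the cost, so $\alpha=1$. A change of action by $i$ changes $u_i$ by $\rho_i$ times the change in
$$\Phi(S)=V(|S|)-\sum_{i\in S}1/\rho_i .$$
This weighted potential is standard for linear contracts; see, e.g., Zuo (2026, Proposition 3).

**Logit dynamics.** In each step a uniformly random player revises, choosing each action with probability proportional to $\exp(\beta u_i)$. Let $\pi_\beta$ be the stationary distribution. A state $S$ is *stable* if $\liminf_{\beta\to\infty}\pi_\beta(S)>0$. A level is stable if it contains a stable state.

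**Fact 1** (Georganas et al., 2025, Theorem 3). *If $n$ recipients get a share $\lambda$ each, the stable states are those whose level maximizes $\lambda V(k)-k$ over $0\le k\le n$.*

In particular, if full participation is stable under an equal airdrop, any increase of $\lambda$ makes it the only stable state.

### 2.2 Objectives

An airdrop *sustains* the value $v$ if it has a stable level $\ell$ with $V(\ell)\ge v$.

**Definition 1.** For $\varepsilon\in[0,1)$, the *price of equality* $\mathsf{PoE}(N,\varepsilon)$ is the infimum of the numbers $x$ with the following property. For every technology on $N$ candidates, if an airdrop with budget $B$ sustains $v$, then some equal airdrop with budget at most $xB$ sustains $(1-\varepsilon)v$.

**Remark 1 (Static criteria show no gap).** Let $|S|=\ell\ge1$. If $S$ is a Nash equilibrium, then $\rho_im_\ell\ge1$ for all $i\in S$, and so $(B/\ell)m_\ell\ge1$.

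If $S$ maximizes $\Phi$, remove its $j$ smallest holders, whose mean share is at most $B/\ell$. The inequality of arithmetic and harmonic means gives $(B/\ell)(V(\ell)-V(\ell-j))\ge j$.

In both cases, full participation satisfies the same criterion when $B$ is divided equally among $\ell$ recipients.

## 3 Unequal airdrops: Main tools

Proofs are postponed to the appendix.

### 3.1 Resistances

A *move* $S\to T$ is a change of action by one player. Its probability is $\Theta(\exp(-\beta r(S,T)))$, where the *resistance* is
$$r(S,T)=\begin{cases}(1-\rho_im_k)^+&\text{if $i$ joins and }|T|=k,\\ (\rho_im_k-1)^+&\text{if $i$ leaves and }|S|=k.\end{cases}$$
Constants in estimates for $\beta\to\infty$ may depend on the game.

By the tree formula, $\pi_\beta(S)$ is proportional to the sum, over spanning trees directed towards $S$, of the product of their transition probabilities. Hence $\pi_\beta(S)=\Theta(\exp(-\beta W(S)))$ for a *stochastic potential* $W\ge0$. The stable states are its zeros. We write
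$$W_k=\min_{|S|=k}W(S),\qquad e(S)=\min_T r(S,T),$$
$$\bar r(S,T)=r(S,T)-e(S),\qquad J(S)=W(S)+e(S).$$
A move is *free* if $\bar r(S,T)=0$, that is, if it is a cheapest exit from $S$. Moves of zero resistance are free.

**Lemma 1.**

1. *Every move satisfies $W(T)\le W(S)+r(S,T)$ and $J(T)\le J(S)+\bar r(S,T)$.*
2. *The minimum of $W(S)+r(S,T)$ over moves from level $k-1$ to level $k$ equals its minimum over moves from level $k$ to level $k-1$.*
3. *If a level $\ell\ge1$ is stable, then $\rho_\ell m_\ell\ge1$.*

### 3.2 Climbing one level

The state $[k]$, in which the $k$ largest holders contribute, is called a *prefix*, and $[0]=\emptyset$. The *bottom insider* of a state is its contributor of largest index. Its *top outsider* is the non-contributor of smallest index.

At level $k\ge1$, the bottom insider has share at most $\rho_k$. Letting this player leave shows that
$$e(S)\le(\rho_km_k-1)^+\ \text{ if }|S|=k,\qquad W_k\ge W_{k-1}-(\rho_km_k-1)^+. \tag{1}$$
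Call level $k$ *sticky* if $\rho_km_k>1$. For the other levels we need a better bound than (1).

**Lemma 2.** *Let $0\le a<k\le n$, where $k$ is not sticky. There is a path of moves $S_0,\dots,S_M$ such that:*

- *$S_0$ has level $a$, or is a prefix $[s]$ with $a<s<k$;*
- *the inner states $S_1,\dots,S_{M-1}$ are not prefixes and have levels strictly between $a$ and $k$;*
- *$S_M$ has level $k$, and $W_k\ge W(S_0)+\mathsf{cost}$, where*
$$\mathsf{cost}=r(S_0,S_1)+\sum_{j=1}^{M-1}\bar r(S_j,S_{j+1}).$$

To bound the cost of such a path, we truncate the weighted potential. For $\theta>0$, let
$$f_\theta(S)=\sum_{i\in S}\min\{1,\theta/\rho_i\}-\sum_{k=1}^{|S|}\min\{1,\theta m_k\}.$$

**Lemma 3.** *The prefix minimizes $f_\theta$ within each level, and every move satisfies $f_\theta(T)-f_\theta(S)\le r(S,T)$.*

## 4 S-shaped technologies

A technology is *S-shaped* if $m_1\le\dots\le m_c\ge\dots\ge m_N$ for some $c$. Convex, concave and threshold technologies are special cases.

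**Theorem 1.** *Let $V$ be S-shaped. If level $\ell\ge1$ is stable under an airdrop with budget $B$, then it is also stable under the equal airdrop of $B$ to $\ell$ recipients.*

**Corollary 1.** *For an S-shaped technology and a level $\ell$ with $m_\ell>0$, the least budget of any airdrop that makes $\ell$ stable is*
$$\max\Big\{\frac{\ell}{m_\ell},\ \frac{\ell^2}{V(\ell)-V(0)}\Big\}.$$

A designer who can choose the number of recipients therefore loses no profit by treating them equally. For the Metcalfe technology $V(\ell)=\ell^2/\tau$, the corollary gives $\tau$. This is the critical reward that Georganas et al. (2025) find for equal airdrops, and no other allocation improves on it.

## 5 General technologies

### 5.1 Reusing large holders

**Some intuition first.** Consider a milestone in Example 1. Leaving is so damaging that the likeliest mistake is for an outsider to join. The newcomer adds nothing, so afterwards *any* contributor is willing to leave, however large her stake.

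Repeated mistakes thus reshuffle the team without changing its size. Eventually the large holders are all outside. After one more mistake, they can carry the system to the next milestone by best responses. Small holders are paid only to hold milestones, and large holders are paid once for all stages.

**Theorem 2.** *For every sufficiently large $n$, there are a technology on $n$ candidates and an airdrop with two share sizes and budget $B$ such that:*

1. *Full participation is the only stable state.*
2. *An equal airdrop with budget $xB$, to any number of recipients, sustains a value of at most $(1+o(1))\,x\sqrt{32/n}\;V(n)$.*

**Remark 2.** By the tree formula, $W$ is continuous in the technology and the shares. Part 1 therefore survives small perturbations and does not depend on ties.

The order of curvature in Theorem 1 also matters. A technology that is first concave and then convex already gives a budget gap of $(1-o(1))\sqrt{n/32}$ for full participation (Appendix A.5).

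### 5.2 A matching upper bound

A reshuffle needs a level at which leaving is about as costly as contributing in vain, that is, $\rho_km_k\approx2$ or more. The next lemma says that, between two such levels, the large holders can be used only once. Their total effect is measured by
$$C(\theta)=\sum_i(1-\theta/\rho_i)^+ .$$

**Lemma 4.** *Let $0\le a<b\le n$, $0<\eta<1$ and $\theta\ge\rho_{a+1}$. If $\rho_km_k\le2-\eta$ for all $a<k<b$, then*
$$W_b-W_a\ \ge\ \eta\Big(\sum_{k=a+1}^b(1-\theta m_k)^+-C(\theta)\Big)-2\sum_{k=a+1}^b\rho_km_k .$$

Adding these inequalities, with a suitable $\theta$ for each range of levels, gives the upper bound.

**Theorem 3.** *For an arbitrary technology, let level $\ell$ be stable under an airdrop with budget $B$. If $\ell$ is sufficiently large, then:*

1. *Some equal airdrop to $\ell$ recipients, with budget $(1+o(1))\sqrt{\ell/16}\,B$, makes level $\ell$ stable.*
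2. *Some equal airdrop to $\ell$ recipients, with budget $(1+o(1))\sqrt{\ell/32}\,B$, has value at least $(1-o(1))V(\ell)$ in every stable state.*

*The error terms are $O(\ell^{-1/12})$, with absolute constants.*

**Corollary 2.** *As $N\to\infty$,*
$$(1-o(1))\sqrt{N/32}\ \le\ \mathsf{PoE}(N,0)\ \le\ (1+o(1))\sqrt{N/16},$$
*and for every fixed $\varepsilon\in(0,1)$,*
$$(1-\varepsilon-o(1))\sqrt{N/32}\ \le\ \mathsf{PoE}(N,\varepsilon)\ \le\ (1+o(1))\sqrt{N/32}.$$

## 6 Conclusions and future work

With identical players and vanishing noise, the equal split is optimal when marginal values have a single peak. Otherwise it can be more expensive by a factor of order $\sqrt N$, and two share sizes suffice to attain that order.

We have determined the constant in $\mathsf{PoE}(N,0)$ only up to a factor $\sqrt2$. Our results also take $\beta\to\infty$ with the game fixed. A reshuffle that frees all large holders at once is rare in a large population, and it is open how much of the saving remains at moderate noise or within a short launch period.

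## Appendix A: Postponed Proofs

### A.1 Proof of Lemma 1

Let $P$ be the transition matrix. The *jump chain* $Q$ records only the steps in which the state changes. It satisfies $Q(S,T)=\Theta(\exp(-\beta\bar r(S,T)))$ and has the invariant measure
$$\mu(S)=\pi_\beta(S)(1-P(S,S))=\Theta(\exp(-\beta J(S))).$$
Part 1 follows from $\pi_\beta(T)\ge\pi_\beta(S)P(S,T)$ and $\mu(T)\ge\mu(S)Q(S,T)$. Part 2 holds because the stationary flows across a cut are equal in the two directions.

For Part 3, a limit point of $\pi_\beta$ is invariant for the limiting chain, whose moves are those of zero resistance. So a stable state is recurrent for that chain. Such moves never decrease $\Phi$. If $\rho_\ell m_\ell<1$, the bottom insider of any state at level $\ell$ can leave at zero resistance, strictly increasing $\Phi$. The state is then transient. ∎

### A.2 Proof of Lemma 2

Let $A$ consist of the states of level at most $a$ and the prefixes of level less than $k$. Let $Z$ consist of the states of level at least $k$.

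**Step 1: every state of level at most $k$ has a path of free moves to $A$.** Let $S\notin A$ have level $s\le k$ and bottom insider $i$.

- If $\rho_im_s\le1$, let $i$ leave, at zero resistance. This always applies when $s=k$.

Otherwise $s<k$ and $S$ is not a prefix. Its top outsider $j$ then satisfies $j<i$, so $\rho_j\ge\rho_i$.

- If $\rho_jm_{s+1}>1$, let $j$ join, at zero resistance.
- If $\rho_jm_{s+1}\le1$, replace $i$ by $j$ in two moves. Either the arrival of $j$ or the departure of $i$ is a cheapest exit from $S$, and we make that move first. The other move then has zero resistance, because $\rho_im_{s+1}\le1$ and $\rho_jm_s>1$.

None of these operations decreases $\Phi$. The second strictly increases it, and the other two strictly decrease the sum of the contributors' indices. So the procedure reaches $A$.

It follows that, from any state, the jump chain hits $A\cup Z$ in expected time $O(1)$.

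**Step 2: balancing flows.** Observe the jump chain only when it is in $A\cup Z$. The restriction of $\mu$ is invariant for this observed chain, so its flows from $A$ to $Z$ and from $Z$ to $A$ are equal.

Take $S$ of level $k$ with $W(S)=W_k$. By (1) we have $e(S)=0$, so $J(S)=W_k$. Follow a free path from $S$ until it first meets $A$, and let $S'$ be its last state in $Z$. By Lemma 1, $J(S')\le W_k$. From $S'$ the observed chain enters $A$ with probability $\Omega(1)$. So both flows are $\Omega(\exp(-\beta W_k))$.

The flow from $A$ to $Z$ is a sum over walks from $A$ to $Z$ whose inner states avoid $A\cup Z$. Erase the loops of each walk. The loops erased at a given inner state have total weight at most the expected number of visits to that state before hitting $A\cup Z$, which is $O(1)$. The flow is therefore at most a constant times
$$\sum\mu(S_0)\prod_jQ(S_j,S_{j+1}),$$
where the sum is over the finitely many simple paths of this kind. One of them must satisfy $J(S_0)+\sum_j\bar r(S_j,S_{j+1})\le W_k$.

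Finally, $J(S_0)+\bar r(S_0,S_1)=W(S_0)+r(S_0,S_1)$. Moves change the level by one, so $|S_0|\ge a$ and $|S_M|=k$. ∎

### A.3 Proof of Lemma 3

We decompose $f_\theta$ into layers, which we use again in Appendix A.6.

Let $\nu$ be the probability measure with density $\theta/t^2$ on $[\theta,\infty)$. Then $\nu([x,\infty))=\min\{1,\theta/x\}$. For $x\le y$ we have $\min\{1,\theta/y\}\ge(x/y)\min\{1,\theta/x\}$, and hence
$$\nu([x,y))\le1-x/y. \tag{2}$$
With the convention $1/0=\infty$, put
$$h_t(S)=|\{i\in S:\rho_i\le t\}|-|\{1\le k\le|S|:1/m_k\le t\}|.$$
Then $f_\theta=\int h_t\,d\nu(t)$, and the prefix minimizes each $h_t$ within its level.

A move changes $h_t$ by at most one. Let $I$ be the set of $t$ for which it raises $h_t$.

- If $i$ joins and the new level is $k$, then $I=[\rho_i,1/m_k)$. By (2), $\nu(I)\le(1-\rho_im_k)^+$.
- If $i$ leaves level $k$, then $I=[1/m_k,\rho_i)$. When this set is nonempty, $\nu(I)\le1-1/(\rho_im_k)\le\rho_im_k-1$.

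In both cases,
$$f_\theta(T)-f_\theta(S)\le\nu(I)\le r(S,T). \tag{3}$$
∎

### A.4 Proof of Theorem 1 and Corollary 1

Let $E_k=\sum_{j\le k}(1/\rho_j-m_j)$. We prove by induction that
$$W_k\ge\rho_kE_k\qquad(1\le k\le\ell). \tag{4}$$
Fix $k$. Since $W\ge0$, $E_0=0$ and the shares are nonincreasing, the induction hypothesis gives $W_s\ge\rho_kE_s$ for all $0\le s<k$.

If $\rho_km_k\ge1$, then (1) gives $W_k\ge\rho_kE_{k-1}+1-\rho_km_k=\rho_kE_k$.

Suppose that $\rho_km_k<1$. Then $k<c$, since otherwise $\rho_km_k\ge\rho_\ell m_\ell\ge1$ by Lemma 1. Take the path of Lemma 2 with $a=0$. It starts at a prefix $[s]$ with $s<k$.

Consider an inner state of the path, with level $s'$, bottom insider $i$ and top outsider $j<i$. We have $\rho_jm_{s'+1}\ge\rho_im_{s'}$, so either $i$ can leave or $j$ can join at zero resistance. Thus $e=0$ at every inner state, and the cost of the path is its total resistance. Lemma 3 with $\theta=\rho_k$ yields
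$$W_k\ge W_s+f_\theta([k])-f_\theta([s])\ge\rho_kE_s+\sum_{j=s+1}^k\Big(\frac{\rho_k}{\rho_j}-\rho_km_j\Big)=\rho_kE_k .$$
This proves (4).

Since $W_\ell=0$, we get $E_\ell\le0$. Together with Lemma 1, this gives
$$V(\ell)-V(0)\ge\sum_{j\le\ell}\frac1{\rho_j}\ge\frac{\ell^2}{B},\qquad m_\ell\ge\frac1{\rho_\ell}\ge\frac\ell B. \tag{5}$$

Let $\lambda=B/\ell$. Because $V$ is S-shaped, $\{k:\lambda m_k\ge1\}$ is an interval, and by (5) it contains $\ell$. So $\lambda V(k)-k$ attains its maximum over $\{0,\dots,\ell\}$ at an endpoint. By (5) it does so at $\ell$, and Fact 1 proves the theorem.

For the corollary, (5) gives the lower bound on $B$. The preceding paragraph shows that any budget meeting this bound suffices. ∎

### A.5 Proof of Theorem 2

Let $q=\lceil\sqrt{n/2}\rceil$, $L=\lceil n/q\rceil$ and $\delta=1/L$. Choose *milestones* $0=k_0<\dots<k_q=n$ with gaps in $\{L-1,L\}$. Set $V(0)=0$, and give each block of levels $(k_j,k_{j+1}]$ the marginals
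$$0,\,1,\,\dots,\,1,\,L.$$
Give share $1$ to $L$ *large holders*, and share $(2+\delta)/L<1$ to everybody else. The budget is $B=(1+o(1))\,2\sqrt{2n}$.

**Part 1.** Every departure from a positive milestone has resistance at least $1+\delta$. For $j<q$, every arrival from level $k_j$ has resistance $1$. So $e=1$ at level $k_j$, and all these arrivals are free.

Every departure from level $k_j+1$ has resistance zero. Any insider at level $k_j$ can thus be exchanged for any outsider by two free moves. Free paths therefore connect all states at that level.

Start from a state $S$ at level $k_j$ with $W(S)=W_{k_j}$. Since $k_{j+1}-k_j\le\min\{L,n-k_j\}$, we can move freely to a state of the same level with at least $k_{j+1}-k_j$ large holders outside. Let that many join in turn. The first arrival is free, and the others have zero resistance. By Lemma 1(1), the last move $S'\to T$ satisfies
$$W(S')+r(S',T)=J(S')\le J(S)=W_{k_j}+1.$$
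Lemma 1(2) now gives $W_{k_{j+1}}+1+\delta\le W_{k_j}+1$. Hence $W_{k_j}\ge\delta$ for all $j<q$.

Levels other than milestones are not sticky, so (1) gives $W_k\ge W_{k-1}$ for them. Thus $W_k\ge\delta$ for all $k<n$.

**Part 2.** A block of length $L'$ has total value $L'+L-2$, which lies between $2L'-2$ and $2L'-1$. So $V(k)<2k$ for all $k\ge1$, and $V(n)\ge2n-2q$.

Suppose an equal airdrop of $xB$ to $n'$ recipients has a stable level $k\ge1$. By Fact 1, $(xB/n')V(k)\ge k$, and so $k\le n'<2xB$. Therefore
$$V(k)<4xB=(1+o(1))\,x\sqrt{32/n}\;V(n).$$
∎

Both arguments work for any small $\delta>0$. Example 1 is the case $q=100$, $L=200$, $\delta=2/99$, with values multiplied and shares divided by 1,000.

**The variant in Remark 2.** Keep the last block, and set $m_k=L$ for all $k\le k_{q-1}$. For these $k$, arrivals into level $k$ have resistance zero and departures have resistance at least $1+\delta$. Lemma 1(2) gives $W_{k-1}>W_k$. The argument for the last block is unchanged, so full participation is still the only stable state.

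Since $V(n)-V(k_{q-1})<2(n-k_{q-1})$, an equal airdrop needs a budget above $n/2$ to make level $n$ stable.

### A.6 Proof of Lemma 4

Write $f=f_\theta$ and $G(k)=f([k])$. Since $\rho_k\le\theta$ for $k>a$, we have three facts:

- $G(k)-G(k-1)=(1-\theta m_k)^+$ for $k>a$;
- for each $t\ge\theta$, the sequence $h_t([k])$ is nondecreasing for $k\ge a$;
- $f(S)\le G(a)+C(\theta)$ whenever $|S|=a$, because $\sum_{i\le a}\min\{1,\theta/\rho_i\}=a-C(\theta)$.

Let $K(k)$ be the number of sticky levels strictly between $a$ and $k$. We show by induction that, for $a\le k\le b$,
$$W_k-W_a\ge\Psi(k):=\eta\big(G(k)-G(a)-C(\theta)-K(k)\big)-\sum_{j=a+1}^k\rho_jm_j. \tag{6}$$
The lemma follows, since $K(b)\le\sum_{j=a+1}^b\rho_jm_j$.

The case $k=a$ is trivial. If $k>a$ is sticky, then (1) gives $W_k-W_{k-1}\ge1-\rho_km_k\ge\Psi(k)-\Psi(k-1)$.

Otherwise take the path of Lemma 2, and let $s=|S_0|$. We claim that
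$$\mathsf{cost}\ge\eta\big(f(S_M)-f(S_0)-K(k)+K(s)\big). \tag{7}$$
As $f(S_M)\ge G(k)$, this implies (6): use the third fact if $s=a$, and the induction hypothesis at $s$ if $S_0=[s]$ with $s>a$. It remains to prove (7).

**Step 1: increases that are paid for.** Consider a move $S\to T$ of the path that raises $h_t$, where $t\ge\theta$. Call this increase *exempt* if $S$ is an inner state at a sticky level, the move is an arrival, and no outsider of $S$ has share above $t$.

Let $I'$ be the set of $t\ge\theta$ for which the move gives a non-exempt increase. We show that the move contributes at least $\eta\,\nu(I')$ to the cost.

For the first move, and whenever $e(S)=0$, this follows from (3). So let $S$ be an inner state with $e=e(S)>0$. By (1), its level is sticky and $e\le1-\eta$. Let $i$ be the player who moves, and let $m$ be the marginal gained or lost.

- *Player $i$ joins.* Let $R$ be the share of the top outsider of $S$. Then $e\le1-Rm$ and $I'\subseteq[\rho_i,R)$. By (2),
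$$\bar r(S,T)\ge1-\rho_im-e\ge(1-e)(1-\rho_i/R)\ge\eta\,\nu(I').$$
- *Player $i$ leaves.* Let $x$ be the share of the bottom insider of $S$. Then $0<e\le xm-1$. Also $x\le\theta$, so $I'\subseteq[x,\rho_i)$. Since $\rho_im\ge xm>1$,
$$\bar r(S,T)\ge m(\rho_i-x)\ge1-x/\rho_i\ge\nu(I').$$

**Step 2: few exempt increases matter.** Fix $t\ge\theta$. After an exempt move from level $s'$, all players with share above $t$ contribute. The new value of $h_t$ is therefore $h_t([s'+1])$.

If $s'<s$, this value is at most $h_t([s])\le h_t(S_0)$, by the second fact. So exempt moves reach at most $K(k)-K(s)$ distinct values above $h_t(S_0)$.

On the other hand, every integer in $(h_t(S_0),h_t(S_M)]$ is reached from below by some move. The number of non-exempt increases of $h_t$ is thus at least
$$h_t(S_M)-h_t(S_0)-K(k)+K(s).$$
Integrating against $\nu$ and applying Step 1 gives (7). ∎

### A.7 Proof of Theorem 3

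Let $p=\lceil\ell^{2/3}\rceil$, $\eta=\ell^{-1/3}$ and $B_1=\sum_{i\le p}\rho_i$. For $p<k\le\ell$, define
$$\theta_k=\frac Bp+\sqrt{\frac{B_1\rho_k}{4(2-\eta)}},\qquad w_k=\theta_k+\frac{3\rho_k}{\eta}.$$
Both sequences are nonincreasing and at least $B/p\ge\rho_{p+1}$. We treat the two parts together, taking $(\kappa,X)=(\sqrt2,0)$ for Part 1 and $(\kappa,X)=(1,p)$ for Part 2.

**Step 1: adding up Lemma 4.** Fix $a$ with $p\le a<\ell$. Cut $(a,\ell]$ into intervals, ending one at each level $b$ with $\rho_bm_b>2-\eta$ and one at $\ell$. By Lemma 1(3), every right endpoint $b$ satisfies $\rho_bm_b\ge1$. Apply Lemma 4 to each interval $(a',b]$ with $\theta=\kappa\theta_b$.

Only the first $p$ players contribute to $C(\theta)$, and $1-\theta/x\le x/(4\theta)$ for all $x>0$. Hence $C(\kappa\theta_b)\le p$, and
$$C(\kappa\theta_b)\le\frac{B_1}{4\kappa\theta_b}\le\frac{(2-\eta)\theta_b}{\kappa\rho_b}.$$
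The last expression is at most $\kappa\theta_bm_b$ whenever $\kappa^2\rho_bm_b\ge2-\eta$. This can fail only if $\kappa=1$ and $b=\ell$. In that case we use $C(\theta_b)\le p=X$.

For $k<b$ we have $(1-\theta m_k)^+\ge1-\kappa\theta_km_k$. For $k=b$ we have $(1-\theta m_b)^+\ge0\ge1-\rho_bm_b$. Therefore
$$\frac{W_b-W_{a'}}\eta\ge\sum_{k=a'+1}^b(1-\kappa w_km_k),$$
with $X$ subtracted from the right side for the last interval. Since $W_\ell=0\le W_a$, summing over the intervals gives
$$\sum_{k=a+1}^\ell(1-\kappa w_km_k)\le X\qquad(p\le a<\ell). \tag{8}$$

**Step 2: removing the weights.** The numbers $1/w_k$ are positive and nondecreasing, and (8) bounds every tail sum. Summation by parts gives
$$\sum_{k=a+1}^\ell\Big(\frac1{w_k}-\kappa m_k\Big)\le\frac X{w_\ell}\le\frac{Xp}{B}.$$

The mean of $\rho_k$ over $(a,\ell]$ is at most $(B-B_1)/(\ell-p)$, and $B_1(B-B_1)\le B^2/4$. By concavity of the square root, the mean of $w_k$ over $(a,\ell]$ is at most
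$$\lambda:=\frac Bp+\frac{B}{4\sqrt{(2-\eta)(\ell-p)}}+\frac{3B}{\eta(\ell-p)}=\big(1+O(\ell^{-1/6})\big)\frac{B}{\sqrt{32\,\ell}}.$$
Thus $\sum_{k=a+1}^\ell1/w_k\ge(\ell-a)/\lambda$, and
$$\ell-a\le\kappa\lambda\big(V(\ell)-V(a)\big)+\lambda Xp/B\qquad(p\le a\le\ell). \tag{9}$$

**Step 3: Part 1.** Give each of $\ell$ recipients the share $\lambda'=\sqrt2\,\lambda\,\ell/(\ell-p)$. By (9), we have $\lambda'(V(\ell)-V(a))\ge\ell-a$ for $p\le a\le\ell$. For $a<p$, the left side is at least $\lambda'(V(\ell)-V(p))\ge\ell$.

By Fact 1, level $\ell$ is stable. The budget is $\ell\lambda'=(1+O(\ell^{-1/6}))\sqrt{\ell/16}\,B$.

**Step 4: Part 2.** Let $Y=p+\lambda p^2/B=O(\ell^{5/6})$. By (9) and the monotonicity of $V$,
$$\ell-a\le\lambda\big(V(\ell)-V(a)\big)+Y\qquad(0\le a\le\ell).$$
In particular, $\lambda V(\ell)\ge\ell-Y$.

Give each of $\ell$ recipients the share $(1+\delta)\lambda$, where $\delta=\ell^{-1/12}$. The budget is $(1+O(\delta))\sqrt{\ell/32}\,B$. If level $s$ is stable under this airdrop, Fact 1 gives
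$$(1+\delta)\lambda\big(V(\ell)-V(s)\big)\le\ell-s\le\lambda\big(V(\ell)-V(s)\big)+Y.$$
Hence
$$\frac{V(\ell)-V(s)}{V(\ell)}\le\frac{Y}{\delta(\ell-Y)}=O(\ell^{-1/12}).$$
∎

### A.8 Proof of Corollary 2

The lower bounds follow from Theorem 2 with $n=N$.

For the upper bounds, let $\ell$ be a stable level of an airdrop with budget $B$. The case $\ell=0$ is trivial, and for $\ell>N^{1/4}$ we apply Theorem 3.

If $1\le\ell\le N^{1/4}$, give the share $B$ to each of $\ell$ recipients. Lemma 1(3) gives $Bm_\ell\ge B/\rho_\ell\ge\ell$, so level $\ell$ is stable by Fact 1. The budget is at most $N^{1/4}B$. ∎
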